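# The Degree of Closed-Form Training of Quadratic Neural Networks with Applications to Nuclear Norm Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized least squares gives approximate weights for a quadratic neural network that are linear in the labels. It also gives a lower bound on the training cost whose square is quadratic in the labels. This paper studies how much is gained by allowing arbitrary rational functions of degree $k$. For $N$ samples in dimension $n\ge N$, the best worst-case approximation factor is $\sqrt{1+N/k}$ up to a factor $O(\sqrt{\log 2k})$, both for the weights and for the lower bound. A constant factor therefore requires degree $\Omega(N/\log N)$, and degree $2N$ suffices. For any number of samples, the factor $O(\sqrt n/k^{1/4})$ is attainable when $k\le n$. For a full-rank regressor and small regularization, the best factor for the lower bound has order exactly $\sqrt{1+n/(k\log k)}$. This is also the optimal rate for rational approximation of the 1-norm and of the nuclear norm.

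## I. Introduction

The training of a two-layer quadratic neural network (QNN) with a 1-norm penalty on its output weights is a semidefinite program [1], which is solved numerically. Rodrigues, Yetman Van Egmond and Amiri Fard [2] replace the penalty by a quadratic one and obtain two formulas, one for approximate weights and one for a lower bound on the optimal cost. Both are exact without regularization. This raises the question of how accurate any closed-form expression can be when regularization is present.

We measure an expression by its degree as a rational function of the labels. Its coefficients may depend on the inputs in any way. For a fixed penalty, the weights in [2] have degree one and the squared lower bound has degree two.

The optimal cost is a norm of the label vector, so the closest earlier work concerns the approximation of norms. Barvinok [3] approximates any norm on $\mathbb R^N$ within $\binom{N+k-1}{k}^{1/(2k)}$ by the root of a form of degree $2k$. Whether this can be improved was asked in [4], and Li [5] recently proved that the order $\sqrt{N/k}$ is optimal for the 1-norm. These results do not allow division, and they concern the optimal value rather than a solution. For linear solutions, the factor $\sqrt N$ is a form of the Kadec–Snobar theorem [6]. We know of no earlier trade-off of this kind for rational functions.

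This paper proves three results:

1. For every quadratic activation and positive regularization coefficient, expressions of degree $k$ lose a factor $\Omega\big(\sqrt{\min(n,N)/(k\log 2k)}\big)$ in the worst case (Theorem III.5).
2. Least squares on a monomial lifting of the labels attains, with degree $2k$, every factor above $\sqrt{1+(N-1)/k}$ (Theorem IV.2). A variant has a factor independent of $N$ (Theorem IV.4).
3. Rational functions approximate the 1-norm and the nuclear norm at the exact rate $\sqrt{1+n/(k\log k)}$ (Theorem V.1). Division thus beats the polynomial limit of [5].

Section II defines the problem. Sections III, IV and V prove the three results in order, and Section VI lists what remains open.

## II. Quadratic Neural Networks and Closed-Form Rules

Fix the activation $\sigma(z)=az^2+bz+c$ with $a\ne0$, a coefficient $\beta>0$, and inputs $x_1,\dots,x_N\in\mathbb R^n$. The network $\sum_j\alpha_j\sigma(x^Tw^j)$, with $\|w^j\|_2=1$, depends on its weights through

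$$\theta=(Z_1,Z_2)=\sum_j\alpha_j\big(w^j(w^j)^T,\;w^j\big).$$

Its outputs are $(H\theta)_i=a\,x_i^TZ_1x_i+b\,x_i^TZ_2+c\operatorname{Tr}Z_1$. Let $\|\theta\|$ be the least value of $\sum_j|\alpha_j|$ among networks that realize $\theta$. The training problem of [1], with the loss used in [2], is

$$J^*(y)=\min_\theta J(\theta,y),\qquad J(\theta,y)=\|y-H\theta\|_2+\beta\|\theta\|.$$

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants.

**Lemma II.1.** $\max(\|Z_1\|_*,\|Z_2\|_2)\le\|\theta\|\le\|Z_1\|_*+\|Z_2\|_2$.

*Proof.* The first inequality, which appears in [2], is the triangle inequality. For the second, realize each eigenterm of $Z_1$ by neurons $\pm w$ with equal output weights. Realize $Z_2$ by neurons $\pm w$ with opposite output weights. □

**Definition II.2.** Let $q\not\equiv0$, $p$, and the entries of $P$ be real polynomials in $y$ of total degree at most $k$.

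- The map $\theta(y)=P(y)/q(y)$ is a *rule of degree $k$ with factor $\rho$* if $J(\theta(y),y)\le\rho J^*(y)$ whenever $q(y)\neq0$.
- The function $\ell=\sqrt{p/q}$ is a *certificate of degree $k$ with factor $\rho$* if $J^*(y)/\rho\le\ell(y)\le J^*(y)$ whenever $q(y)\ne0$.

**Remark II.3.** Rules and certificates can be restricted to any subspace $V$ of labels, even if $q$ vanishes on it. Choose $y_0$ with $q(y_0)\neq0$ and write $q(y+ty_0)=t^j\tilde q(y)+O(t^{j+1})$ on $V$, with $\tilde q\not\equiv0$. By continuity, $\beta\|P\|\le\rho|q|J^*$ everywhere, so $P(y+ty_0)=t^j\tilde P(y)+O(t^{j+1})$. Letting $t\to0$ shows that $\tilde P/\tilde q$ has factor $\rho$ on $V$. The same argument applies to certificates.

## III. Lower Bounds on the Approximation Factor

A denominator can concentrate on rare labels, which defeats a direct averaging argument. We therefore construct a distribution of sparse vectors whose 1-norm stays small after reweighting by any $q^2$.

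Fix $k\ge1$ and put $s=\sum_{j=1}^{2k+2}1/j\asymp\log 2k$. Define

$$E(z)=(1-\mathrm i sz)^2\prod_{j=1}^{2k+2}(1-\mathrm i z/j),$$

and let $W$ be the probability density on $\mathbb R$ proportional to $|E|^{-2}$. The product $\prod_j(1+x^2/j^2)$ is at least one, and it is bounded for $|x|\le1$. Hence $W\asymp s|E|^{-2}$. Integration and logarithmic differentiation give

$$\int|x|W\lesssim \frac1s,\qquad \int x^2W\lesssim\frac1{s^2},\qquad |W'|\le3sW.\tag{1}$$

Write $\|f\|_W^2=\int f^2W$. The logarithm in the next lemma is the one familiar from approximation with the weight $e^{-|x|}$ [7].

**Lemma III.1.** Let $f$ be a real polynomial of degree $j$.

(i) If $j\le k+1$, then $|f^{(l)}(x)|\lesssim s^l\|f\|_W$ for $l=0,1,2$ and $|x|\le1/s$.

(ii) If $j\le k$, then $\|xf\|_W\le21(j+1)\|f\|_W$.

*Proof.* (i) The function $f/E$ is holomorphic in the closed upper half-plane and decays at infinity. Cauchy's formula on the real line and the Cauchy–Schwarz inequality give

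$$|f(z)|\lesssim |E(z)|\,\|f\|_W\,(s\operatorname{Im}z)^{-1/2}\qquad(\operatorname{Im}z>0).$$

On the circle $|z|=2/s$ we have $|E(z)|\le9e^2$. Since $f$ is real, it follows that $|f(2e^{\mathrm i\omega}/s)|\lesssim\|f\|_W|\sin\omega|^{-1/2}$. This is integrable in $\omega$, so Cauchy's formula on the circle proves (i).

(ii) Put $R=j+1$ and let $|x|\ge R$. Expand $f$ in Legendre polynomials on $[-R,R]$. These satisfy $|L_l(t)|\le|2t|^l$ for $|t|\ge1$, so

$$f(x)^2\le\frac R2\Big(\frac{2|x|}R\Big)^{2R-2}\int_{-R}^Rf^2\le\frac R2\Big(\frac{2|x|}R\Big)^{2R-2}\frac{\|f\|_W^2}{W(R)}.$$

The first $2R$ factors of the product in $E$ give $W(x)/W(R)\le(5R^2/x^2)^{2R}$. Therefore

$$x^2f(x)^2W(x)\le\frac{R^3}{8}\Big(\frac{10R}{|x|}\Big)^{2R}\|f\|_W^2 .$$

The integral over $|x|\ge20R$ is at most $2R^2\|f\|_W^2$. The rest of the line contributes at most $400R^2\|f\|_W^2$. □

In the next three lemmas, assume $m\ge10ks$ and set

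$$\epsilon=ks/m,\qquad \mu=(1-\epsilon)\delta_0+\epsilon W\,dx.$$

The vector $v\in\mathbb R^m$ has independent coordinates with law $\mu$. Let $\varphi_0=1,\varphi_1,\dots,\varphi_{k+1}$ be the orthonormal polynomials of $\mu$. A polynomial of degree at most $k$ expands as $q=\sum_{|\alpha|\le k}q_\alpha\prod_i\varphi_{\alpha_i}(v_i)$.

**Lemma III.2.** If $\deg q\le k$, then $\mathbb E\,\|v\|_1^2q^2\lesssim k^2\,\mathbb Eq^2$.

*Proof.* For $j\le k$, the polynomial $x\varphi_j$ lies in the span of $\varphi_{j\pm1}$. It has norm at most $21(j+1)$ by Lemma III.1(ii). Thus $g=\sum_{j=1}^kf_j\varphi_j$ satisfies $\mathbb Ex^2g^2\lesssim\sum j^2f_j^2$.

Let $X$ be the matrix $(\mathbb E|x|\varphi_i\varphi_j)_{1\le i,j\le k}$. Bessel's inequality now gives $X^2\preceq C\operatorname{diag}(j^2)$. The square root is operator monotone, so $X\preceq\sqrt C\operatorname{diag}(j)$. For $f=f_0+g$, the bound $f^2\le2f_0^2+2g^2$ and (1) yield

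$$\mathbb E|x|f^2\lesssim\sum_{j=0}^k(j+\epsilon/s)f_j^2,\qquad \mathbb Ex^2f^2\lesssim\sum_{j=0}^k(j^2+\epsilon/s)f_j^2 .$$

Inequalities between positive semidefinite forms are preserved by tensor products. Apply the first inequality twice to each term $|v_i||v_l|$ with $i\neq l$, and the second to each $v_i^2$. Since $m\epsilon/s=k$,

$$\mathbb E\,\|v\|_1^2q^2\lesssim\sum_\alpha\big[(|\alpha|+k)^2+|\alpha|^2+k\big]q_\alpha^2\lesssim k^2\,\mathbb Eq^2.\qquad\square$$

The next lemma handles rules. It uses the fact that the sensitivity matrix of the recovery error along unobserved directions has a fixed trace.

**Lemma III.3.** Let $L\subset\mathbb R^m$ have dimension $m/2$ and orthogonal projector $\Pi_L$. Let $P:\mathbb R^m\to\mathbb R^m$ and $q\not\equiv0$ be polynomials of degree at most $k$ that are invariant under translations by $L$. If

$$\|\Pi_L(v-P/q)\|_2\le\delta\|v\|_1$$

wherever $q\ne0$, then $\delta\gtrsim(ks)^{-1/2}$.

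*Proof.* Put $F=\Pi_L(qv-P)$, so that $\|F\|_2\le\delta|q|\|v\|_1$ everywhere. Invariance gives $\operatorname{div}F=mq/2$ and $F^T\nabla q=0$. Hence

$$\frac m2q^2=\sum_i\partial_i(qF_i).\tag{2}$$

Let $f,g$ be univariate polynomials of degree at most $k+1$. Integration by parts, (1), and Lemma III.1(i) give

$$|\mathbb E(fg)'|\le|f'(0)g(0)|+|f(0)g'(0)|+3s\epsilon\int|fg|W\lesssim\frac s{\sqrt\epsilon}\|f\|_\mu\|g\|_\mu .$$

Here we used $\|f\|_W\le\epsilon^{-1/2}\|f\|_\mu$ and $|f(0)|\le\sqrt2\|f\|_\mu$, and the same bounds for $g$.

Normalize $\mathbb Eq^2=1$ and apply this estimate to each term of (2), with the other coordinates fixed. By Cauchy–Schwarz and Lemma III.2,

$$\frac m2\lesssim s\sqrt{m/\epsilon}\,\big(\mathbb E\|F\|_2^2\big)^{1/2}\lesssim s\sqrt{m/\epsilon}\;\delta k=m\delta\sqrt{ks}.\qquad\square$$

For certificates we use two distributions with matching moments, a device from the estimation of nonsmooth functionals [8].

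**Lemma III.4.** Let $p$ and $q\not\equiv0$ have degree at most $k$. If $\|v\|_1^2/\rho^2\le p/q\le\|v\|_1^2$ wherever $q\neq0$, then $\rho\gtrsim\sqrt{m/(ks)}$.

*Proof.* Put $t=c_0\sqrt\epsilon/s$ for a small absolute constant $c_0$, and define

$$\Lambda(h)=\epsilon\int hW-(1-\epsilon)\Big[\frac{h(t)+h(-t)}2-h(0)\Big].$$

For $h=f^2$ with $\deg f\le k+1$, the bracket is $O(t^2s^2\|f\|_W^2)$ by Lemma III.1(i). Thus $\Lambda(f^2)>0$ for $f\ne0$. Gaussian quadrature gives a positive measure $\nu_0$ that represents $\Lambda$ up to degree $2k$. Consequently

$$\nu=\nu_0+(1-\epsilon)(\delta_t+\delta_{-t})/2$$

has the same moments as $\mu$ up to order $2k$. In particular, $\varphi_0,\dots,\varphi_k$ are orthonormal for $\nu$.

Write $f=f_0+g$ as in Lemma III.2. Using $f^2\ge f_0^2/2-g^2$ on the set $\{\pm t\}$, which has mass at least $1/2$, we get

$$\mathbb E_\nu|x|f^2\ge\frac t4\big(\mathbb Ef^2-5\,\mathbb Eg^2\big).$$

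Normalize $\mathbb Eq^2=1$ and sum over the coordinates. Each $\alpha$ has at most $k$ nonzero entries, so under the product measure

$$\mathbb E_\nu\|v\|_1q^2\ge t(m-5k)/4\ge tm/8.$$

The polynomial $pq$ has degree at most $2k$. Cauchy–Schwarz and Lemma III.2 therefore give

$$\Big(\frac{tm}{8\rho}\Big)^2\le\frac{\mathbb E_\nu\|v\|_1^2q^2}{\rho^2}\le\mathbb E_\nu\,pq=\mathbb E_\mu\,pq\le\mathbb E_\mu\|v\|_1^2q^2\lesssim k^2 .$$

Finally, $tm/k=c_0\sqrt{m/(ks)}$. □

**Theorem III.5.** For all $a\ne0$, $b$, $c$, $\beta>0$, $n$ and $N$, there are inputs on which, for every $k\ge1$, every rule of degree $k$ has factor

$$\rho\gtrsim\sqrt{\frac{\min(n,N)}{k\log2k}}.$$

There are also inputs on which every certificate of degree $k$ obeys this bound.

*Proof.* Since $\rho\ge1$, we may assume $\min(n,N)\ge5$. Let $m$ be the largest even integer with $2m+1\le\min(n,N)$. For the same reason, only degrees with $10ks\le m$ need to be considered.

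Kashin's theorem [9] provides a subspace $L\subset\mathbb R^m$ of dimension $m/2$ on which $\|u\|_2\lesssim\|u\|_1/\sqrt m$. Let the columns of $G$ be an orthonormal basis of $L$, let $g_j^T$ be the rows of $G$, and put $\Pi=I-GG^T$.

*The data.* Split $\mathbb R^n$ into blocks of sizes $m$, $m/2$, $1$, and a nonempty remainder. With $\eta^2=m^{-1/2}$ and $\gamma^2=2m\beta/|a|$, take

$$x_j^\pm=\gamma(\pm e_j,\ \eta g_j,\ 1/\eta,\ 0)\quad(j\le m),\qquad x_0=\gamma(0,\ 0,\ 1/\eta,\ 0).$$

Repeat $x_0$ until there are $N$ inputs.

For $v\in\mathbb R^m$, define $\theta_v$ as follows. The $(1,1)$ block of $Z_1$ is $\operatorname{diag}(v)$, its $(2,3)$ block is $-G^Tv/2$, and its last diagonal entry is $-\sum_jv_j$. The $(3,2)$ block is fixed by symmetry, all other entries vanish, and $Z_2=0$.

The labels $y(v)=H\theta_v$ equal $a\gamma^2(\Pi v)_j$ at $x_j^\pm$ and zero at $x_0$. They depend only on $\Pi v$, and Lemma II.1 gives

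$$J^*(y(v))\le3\beta\|v\|_1.\tag{3}$$

*Weights of small cost.* Suppose $J(\theta,y(v))\le\beta T$. Let $d$ be the diagonal of the $(1,1)$ block of $Z_1$, and let $B$ be its $(2,2)$ block. Define $(\Delta y)_j=(y_j^++y_j^-)/2-y_0$, so that $\|\Delta\|\le2\sqrt m$.

In $\Delta H\theta$, the constant terms and the terms odd in $\pm e_j$ cancel. The terms linear in $g_j$ are annihilated by $\Pi$. Therefore

$$\Pi\Delta\big(H\theta-y(v)\big)=a\gamma^2\,\Pi\big(d-v+\eta^2\operatorname{diag}(GBG^T)\big).$$

The residual has norm at most $\beta T$, and $\|Z_1\|_*\le T$. Hence

$$\|d\|_1\le T,\qquad\|\Pi(d-v)\|_2\le\Big(\eta^2+\frac{2\beta\sqrt m}{|a|\gamma^2}\Big)T=\frac{2T}{\sqrt m}.\tag{4}$$

*Rules.* Restrict a rule to the labels $y(v)$ using Remark II.3. Then $d$ is a rational map of degree $k$ in $v$, with numerator and denominator invariant under $L$. By (3), we may take $T=3\rho\|v\|_1$. Now (4) gives

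$$\|\Pi_L(d-v)\|_1\le\|d-v\|_1+\sqrt m\,\|\Pi(d-v)\|_2\le4T.$$

By the choice of $L$, this implies $\|\Pi_L(d-v)\|_2\lesssim\rho\|v\|_1/\sqrt m$. Lemma III.3 yields $\rho\gtrsim\sqrt{m/(ks)}$.

*Certificates.* Use the same construction with $G=0$ and $\Pi=I$. Applying (4) to an optimal $\theta$ gives $\beta\|v\|_1\le3J^*(y(v))$. Together with (3), this shows $J^*(y(v))\asymp\beta\|v\|_1$. Remark II.3 and Lemma III.4 complete the proof. □

## IV. Least Squares Training with Lifted Labels

Both upper bounds come from one construction. Let $\Gamma:\mathcal X\to\mathbb R^N$ be a linear surjection from a finite-dimensional normed space, and put $|y|=\min\{\|\xi\|:\Gamma\xi=y\}$. Let $\mathcal F_j$ be the space of forms of degree $j$ in $y$, regarded through $\Gamma$ as forms on $\mathcal X$.

For $j=k-1,k$, equip the forms of degree $j$ on $\mathcal X$ with a positive semidefinite inner product that is definite on $\mathcal F_j$. Let $K_j^y\in\mathcal F_j$ satisfy $\langle K_j^y,f\rangle=f(y)$ for all $f\in\mathcal F_j$. If $\mathbf m_j(y)$ lists the monomials of degree $j$ and $M_j$ is their Gram matrix, the normal equations give

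$$K_j(y):=\|K_j^y\|^2=\mathbf m_j(y)^TM_j^{-1}\mathbf m_j(y)=\max_{0\ne f\in\mathcal F_j}\frac{f(y)^2}{\|f\|^2}.$$

**Lemma IV.1.** Suppose that

$$K_k(y)\le A|y|^2K_{k-1}(y),\qquad\|uf\|^2\le B\|u\|_{\mathcal X^*}^2\|f\|^2\tag{5}$$

for all $y$, all linear functionals $u$, and all $f\in\mathcal F_{k-1}$. For $y\neq0$, define $\xi(y)\in\mathcal X$ and $\ell(y)\ge0$ by

$$u(\xi(y))=\frac{\langle K_k^y,\,uK_{k-1}^y\rangle}{K_{k-1}(y)},\qquad\ell(y)^2=\frac{K_k(y)}{AK_{k-1}(y)}.$$

Then $\xi$ has degree at most $2k-1$, $\Gamma\xi(y)=y$, and $\ell(y)\le|y|\le\|\xi(y)\|\le\sqrt{AB}\,\ell(y)$.

*Proof.* The coefficients of $K_j^y$ are forms of degree $j$ in $y$, which gives the degree. If $u$ is the $i$th coordinate of $\Gamma$, then $uK^y_{k-1}\in\mathcal F_k$. The numerator then equals $y_iK_{k-1}(y)$, so $\Gamma\xi(y)=y$. Cauchy–Schwarz gives $\|\xi(y)\|^2\le BK_k(y)/K_{k-1}(y)$. The remaining inequality is the first part of (5). □

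### A. Bound in Terms of the Number of Samples

**Theorem IV.2.** For all inputs, all $k\ge1$, and every $\rho>\sqrt{1+(N-1)/k}$, there are a rule of degree $2k-1$ and a certificate of degree $2k$ with factor $\rho$.

The proof modifies the Kiefer–Wolfowitz design argument [10] by maximizing a ratio of determinants. The monomial ordering argument follows Zaharjuta [11].

*Proof.* Let $\mathcal X$ consist of pairs $(\theta,e)$ with norm $\beta\|\theta\|+\|e\|_2$, and let $\Gamma(\theta,e)=H\theta+e$. Then $|y|=J^*(y)$. Use the $L^2$ inner product of a probability measure on the unit ball of $\mathcal X$, so that $B=1$. It remains to choose the measure.

Put $d_j=\dim\mathcal F_j$ and $\kappa=d_k/d_{k-1}=(N+k-1)/k$. Rescale the label coordinates so that they are bounded by one on the ball. Let $\tau_\alpha$ be the squared distance from $y^\alpha$ to the span of the lexicographically earlier monomials of the same degree. Then $\det M_j=\prod_{|\alpha|=j}\tau_\alpha$.

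Multiplication by $y_i$ preserves the order and does not increase norms, so $\tau_{\alpha+e_i}\le\tau_\alpha$. For $|\alpha|=k$, it follows that

$$\tau_\alpha\le\prod_{i:\,\alpha_i>0}\tau_{\alpha-e_i}^{\alpha_i/k}.$$

Multiply these inequalities. Each $\tau_{\alpha'}$ with $|\alpha'|=k-1$ receives the exponent $\sum_i(\alpha_i'+1)/k=\kappa$. Thus $\det M_k\le(\det M_{k-1})^\kappa$.

For $0<\delta<1$, the ratio $\det M_k/(\det M_{k-1})^{(1-\delta)\kappa}$ is therefore at most $(\det M_k)^\delta$. Extended by zero where $M_k$ is singular, it is continuous on the compact set of attainable pairs $(M_{k-1},M_k)$. It attains a positive maximum, at which both matrices are invertible.

Let $|y|=1$ and move the maximizing measure toward a point mass at a unit preimage of $y$. Differentiating the logarithm of the ratio gives

$$K_k(y)-d_k\le(1-\delta)\kappa\,\big(K_{k-1}(y)-d_{k-1}\big).$$

Testing with the $(k-1)$th power of a supporting functional at $y$ shows that $K_{k-1}(y)\ge1$. By homogeneity, (5) holds with $A=\kappa+\delta d_k$. Take $\delta$ small and apply Lemma IV.1. □

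**Remark IV.3.** For $N\lesssim n$, Theorems III.5 and IV.2 agree up to $O(\sqrt{\log2k})$. The proof above applies to every norm. Barvinok's factor is the geometric mean of the decreasing numbers $\sqrt{1+(N-1)/j}$ for $j\le k$. Theorem IV.2 replaces that mean by the last of these numbers and also supplies a solution.

### B. Bound in Terms of the Input Dimension

The next construction uses standard facts about symmetric groups [12]–[14]. The *content* of a box in a Young diagram is its column index minus its row index. The Jucys–Murphy elements $Y_l=\sum_{i<l}(i\ l)$ act on $(\mathbb R^d)^{\otimes k}$.

- **(F1)** The $Y_l$ commute, their joint eigenvalues are content sequences of standard tableaux, and symmetric functions of them are central.
- **(F2)** Let $\zeta$ be a joint eigenvector, and let $\delta$ be its eigenvalue for $Y_{l+1}-Y_l$. Then $(l\ \,l{+}1)\zeta=\zeta/\delta+\zeta'$, where $\zeta'$ has these two eigenvalues interchanged and $\|\zeta'\|^2=(1-\delta^{-2})\|\zeta\|^2$.
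- **(F3)** On each isotypic component for $S_{k-1}$, the partial trace of $t(Y_k)$ over the last factor is the scalar $\mathbb E[(d+z)t(z)]$. Here $z$ is the content of a box added under the Plancherel transition measure. It satisfies $\mathbb Ez=0$, $\mathbb Ez^2=k-1$ and $|z|<k$.
- **(F4)** Suppose a nonzero vector has type $\lambda$ for $S_k$, has type $\lambda'$ for $S_{k-h}$, and is fixed by permutations of the last $h$ factors. Then the boxes of $\lambda/\lambda'$ lie in distinct columns and have distinct contents.

**Theorem IV.4.** For all inputs, $k\ge1$ and $0<\tau\le1$, there are a rule of degree $2k-1$ and a certificate of degree $2k$ with factor

$$2\sqrt{(2+1/\tau)\big(2(n+2)/\sqrt k+k^{\tau/2}\big)}.$$

For fixed $\tau$ and $k\le n^{2/(1+\tau)}$, this is $O(\sqrt n/k^{1/4})$.

*Proof.* Let $d=n+2$, and let $\mathcal X$ be the space of $d\times(2n+N)$ matrices with the nuclear norm. Read $\beta Z_1$ (after symmetrizing), $\beta Z_2^T$ and $e^T$ from the three diagonal blocks, and put $\Gamma X=H\theta+e$. The nuclear norms of the diagonal blocks sum to at most $\|X\|_*$. Lemma II.1 then gives $J(\theta,\Gamma X)\le\|X\|_*$ and $J^*(y)\le|y|\le2J^*(y)$. Lemma IV.1 will thus yield the factor $2\sqrt{AB}$.

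Write a form of degree $j$ as $f(X)=\operatorname{Tr}(F^TX^{\otimes j})$, where $F$ is invariant under simultaneous permutation of the row and column factors. With $r=\sqrt k$ and $z_+=\max(z,0)$, set

$$t(z)=r+r^{-\tau}z_+^{1+\tau},\qquad R_j=\prod_{l\le j}t(Y_l),\qquad\|f\|^2=\operatorname{Tr}(F^TR_jF).$$

*The constant $B$.* Let $u$ have matrix $U$. The tensor of $uf$ is the symmetrization of $F\otimes U$, and symmetrization is an average of isometries by (F1). Hence

$$\|uf\|^2\le\|U\|_{\rm op}^2\operatorname{Tr}\big(R_k(FF^T\otimes I)\big).$$

By (F3), we may take $B=2dr+k^{1+\tau/2}$, because $\mathbb Ez_+^{1+\tau}\le r^{1+\tau}$ and $\mathbb Ez_+^{2+\tau}\le k^{1+\tau}$.

*The constant $A$.* Fix unit vectors $w,w'$, and let $Q_j$ apply $ww^T$ to the $j$th row factor. For $f$ of degree $k$, averaging over permutations gives

$$\Big\|\frac1k\partial_{ww'^T}f\Big\|^2\le\operatorname{Tr}\big(F^T(R_{k-1}\otimes ww^T)F\big)=\frac1k\operatorname{Tr}(F^TR_kSF),\tag{6}$$

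where

$$S=\sum_jt\Big(\sum_{i\ne j}(i\ j)\Big)^{-1}Q_j.$$

The matrix $S$ commutes with permutations and with $\sum_jQ_j$. In particular it commutes with $R_k$. Since $R_kS$ is symmetric, so is $S$. We claim that $S\preceq(2+1/\tau)I$.

Take a nonzero joint eigenspace on which $S=\varsigma$, $\sum_jQ_j=h$, and the $S_k$-type is $\lambda$. If $h=0$, then $\varsigma=0$. Otherwise, some $\psi\in(w^\perp)^{\otimes(k-h)}\otimes w^{\otimes h}$ of a single $S_{k-h}$-type $\lambda'$ has a nonzero projection $\zeta$ onto this eigenspace. Normalize $\|\zeta\|=1$. The projection commutes with permutations, so $\zeta$ is symmetric in its last $h$ factors and

$$\varsigma=\langle\zeta,S\psi\rangle=h\,\langle\zeta,t(Y_k)^{-1}\zeta\rangle.$$

Let $\mathcal C$ be the set of $h$ contents given by (F4). Decompose $\zeta$ according to the eigenvalues $(z_1,\dots,z_h)$ of the last $h$ elements $Y_l$. These sequences are orderings of $\mathcal C$. By (F2) and the symmetry of $\zeta$, swapping adjacent entries with gap $\delta=z_{i+1}-z_i>0$ multiplies the squared norm of the component by $(1-1/\delta)/(1+1/\delta)$. The squared norms are therefore proportional to

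$$\prod_{i<j}\Big(1+\frac1{z_j-z_i}\Big).\tag{7}$$

Put $b_z=\prod_{z'\in\mathcal C\setminus\{z\}}\big(1+1/(z-z')\big)$. Summing the residues of $\prod_{z'\in\mathcal C}(1+1/(x-z'))$ gives $\sum_zb_z=|\mathcal C|$, for any finite set $\mathcal C$. By induction, (7) sums to $h!$ over all orderings. It follows that $\varsigma=\sum_zb_z/t(z)$.

All factors of $b_z$ are nonnegative, and those with $z'>z$ are at most one. Applying the residue identity to an initial segment of $\mathcal C$ shows that the $b_z$ on that segment sum to at most its size. Since $1/t$ is nonincreasing, summation by parts gives $\varsigma\le\sum_{z\in\mathcal C}1/t(z)$.

A box with $z\le0$ lies in one of the first $\sqrt k$ columns, so $\mathcal C$ has at most $r$ such elements. Thus

$$\varsigma\le1+\int_0^\infty\frac{dx}{1+x^{1+\tau}}\le2+\frac1\tau,$$

which proves the claim.

Put $A=(2+1/\tau)/k$. By (6) and the singular value decomposition, $g=k^{-1}\partial_Xf$ satisfies $\|g\|\le\sqrt A\,\|X\|_*\|f\|$. If $f\in\mathcal F_k$ and $\Gamma X=y$, then $g\in\mathcal F_{k-1}$, and $g(y)=f(y)$ by Euler's identity. This proves (5). □

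## V. Nuclear Norm Example

This section gives data for which the best certificate is determined up to a constant. It shows that the logarithm in Lemma III.4 cannot be removed.

### A. Rational Approximation of the Nuclear Norm

**Theorem V.1.** For $k\ge2$, the best factor within which $\sqrt{p/q}$, with $\deg p,\deg q\le k$, approximates the nuclear norm of symmetric $n\times n$ matrices is

$$\asymp\sqrt{1+\frac n{k\log k}}.$$

The same holds for the 1-norm on $\mathbb R^n$.

*Proof.* The lower bounds follow from Lemma III.4, after restricting to diagonal matrices as in Remark II.3. For bounded $k$, the Frobenius norm gives the upper bound. It therefore suffices to construct, for large $k$, an approximation of degree $4k$.

*A scalar function.* Put $D=\lfloor k^{1/4}\rfloor$ and $s_l=\sum_{j\le l}1/j$. Define $A_l(u)=\prod_{j\le l}(1+\mathrm iu/j)$ and

$$g_l(u)=A_l(u)A_l(-u),\qquad h_l(u)=\Big(\frac{A_l(u)-A_l(-u)}{2\mathrm i}\Big)^2,\qquad\phi=\sum_{l\le D}\frac{h_l}{l\,s_l^2\,g_l}.$$

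For real $u$ we have $h_l/g_l=\sin^2\vartheta_l$, where $\vartheta_l=\sum_{j\le l}\arctan(u/j)$. Telescoping gives $\sum_{l\ge l_0}1/(ls_l^2)\le2/s_{l_0}$, and in particular $\phi\le2$.

If $|u|\le1$, each term of $\phi$ with $s_l|u|\le1$ is $\asymp u^2/l$. The remaining terms sum to at most $2|u|$. Consequently

$$0\le\phi(u)\lesssim|u|\quad(u\in\mathbb R),\qquad\phi(u)\gtrsim\min(s_Du^2,|u|)\quad(|u|\le1).\tag{8}$$

*The formula.* Let $v\ne0$ be the vector of eigenvalues of $Z$. Define coefficients $q_j,p_j$ by

$$G(T)=\prod_{i\le n}\prod_{j\ge1}\Big(1+\frac{Tv_i^2}{j^2}\Big)=\sum_jq_jT^j,\qquad G(T)\sum_i\phi(\sqrt T\,v_i)=\sum_jp_jT^j .$$

Both functions are entire in $T$. The coefficients are symmetric forms of degree $j$ in the $v_i^2$, and hence forms of degree $2j$ in $Z$. Our approximation to $\|Z\|_*^2$ is

$$\mathcal R(Z)=\frac{k^2q_k^2+p_k^2}{q_{k-1}q_k}.$$

*The denominator.* For $T>0$, put $u=\sqrt T\,v$. Let $S$ be a sum of independent Bernoulli variables with means $u_i^2/(j^2+u_i^2)$, for $i\le n$ and $j\ge1$. Then $\mathbb P(S=j)=q_jT^j/G(T)$. Choose $T$ so that $\mathbb ES=k$. Summing over $j$ gives

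$$\operatorname{Var}S\asymp\sum_i\min(u_i^2,|u_i|)\asymp k.\tag{9}$$

The point probabilities of a Bernoulli sum differ from the corresponding normal density by $O(1/\operatorname{Var}S)$ [15]. Hence $\mathbb P(S=k)\asymp\mathbb P(S=k-1)\asymp k^{-1/2}$, and $q_k/q_{k-1}\asymp1/T$.

*The numerator.* Put $\Phi=\sum_i\phi(u_i)$. We show that $|p_k/q_k-\Phi|\lesssim k$. By Cauchy's formula, the pair $(i,l)$ contributes to this difference $1/(ls_l^2)$ times

$$\frac1{2\pi\,\mathbb P(S=k)}\int_{-\pi}^\pi\Delta(\omega)\chi(\omega)e^{-\mathrm ik\omega}\,d\omega,\tag{10}$$

where

$$\Delta(\omega)=\frac{h_l(u_ie^{\mathrm i\omega/2})-\sin^2\vartheta_l(u_i)\,g_l(u_ie^{\mathrm i\omega/2})}{g_l(u_i)}.$$

Here $\chi$ is the characteristic function of $S$ with the summands $(i,1),\dots,(i,l)$ removed. The remaining variance is still of order $k$, so $|\chi(\omega)|\le e^{-c_1k\omega^2}$ on $[-\pi,\pi]$ for an absolute $c_1>0$.

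For complex $\omega$, the triangle inequality gives

$$|1\pm\mathrm iu_ie^{\mathrm i\omega/2}/j|\le|1+\mathrm iu_i/j|\,e^{|\omega|/2}.$$

Use this both directly and after telescoping the difference of products in $h_l$. The result is

$$|\Delta(\omega)|\le2\min(1,s_D^2u_i^2)\,e^{D|\omega|}.$$

Since $\Delta(0)=0$, the Schwarz lemma on $|\omega|\le1/D$ supplies a further factor $O(D|\omega|)$. Thus (10) has modulus $\lesssim Ds_D^2k^{-1/2}\min(1,u_i^2)$. Summing over $i$ and $l$ and using (9) proves the claim.

*The factor.* It follows that $T\mathcal R(Z)\asymp\Lambda^2$, where $\Lambda=k+\Phi$. By (8) and (9), $\Lambda\lesssim\|u\|_1$.

Conversely, the coordinates with $|u_i|>1/s_D$ contribute $O(\Lambda)$ to $\|u\|_1$. The squares of the other coordinates sum to $O(\Lambda/s_D)$. Since $\Lambda\ge k$,

$$\|u\|_1\lesssim\Lambda+\sqrt{n\Lambda/s_D}\le\Lambda\Big(1+\sqrt{n/(ks_D)}\Big).$$

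Divide by $\sqrt T$ and use $s_D\asymp\log k$. Taking $Z$ diagonal gives the result for the 1-norm. □

### B. Training with a Full-Rank Regressor

**Corollary V.2.** Suppose $H$ has full column rank, and $\beta$ is small enough that $\beta\|\theta\|\le\|H\theta\|_2$ for all $\theta$. For $k\ge2$, the best factor of a certificate of degree $k$ is $\asymp\sqrt{1+n/(k\log k)}$.

*Proof.* Let $\theta^*=(Z_1^*,Z_2^*)=(H^TH)^{-1}H^Ty$. For any $\theta$, the residual $\|y-H\theta\|_2$ dominates both $\|y-H\theta^*\|_2$ and $\|H(\theta-\theta^*)\|_2$. The latter is at least $\beta\|\theta-\theta^*\|$, so $J(\theta^*,y)\le2J^*(y)$. By Lemma II.1,

$$J^*(y)^2\asymp\|y-H\theta^*\|_2^2+\beta^2\|Z_2^*\|_2^2+\beta^2\|Z_1^*\|_*^2 .$$

The first two terms are quadratic in $y$, and Theorem V.1 approximates the third. For the lower bound, restrict to $y=H(\operatorname{diag}v,0)$ and use the same theorem. □

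## VI. Conclusions

Raising the degree of a closed-form training formula improves its worst-case accuracy only slowly. When $N\lesssim n$, the best factor is $\sqrt{1+N/k}$ up to $O(\sqrt{\log2k})$, for weights and certificates alike. The upper bounds use Gram matrices of order $\binom{N+k-1}{k}$, so they describe attainable accuracy rather than fast algorithms. The lower bounds concern rational formulas and do not restrict methods that branch or compute label-dependent eigenvectors.

Two questions remain open. The first is whether the logarithmic gain of Theorem V.1 extends to weights and to all inputs. The second concerns $N\gg n$, where for $2\le k\le n$ the best worst-case factor lies between the orders $\sqrt{n/(k\log k)}$ and $\sqrt n/k^{1/4}$.
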